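\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ob}{\bar\beta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\DeclareMathOperator{\TTE}{TTE}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Echo}{Echo}
\DeclareMathOperator{\Deff}{Deff}

\title{Low-order outcomes without clusters: a semidefinite design for network experiments at every interaction order}
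\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Under interference of order $\beta$ on a known network, a cluster randomized experiment has an unbiased estimator of the total treatment effect whose weights have second moment $O(C^\beta)$, where $C$ bounds the number of clusters that meet a neighborhood. We show that this guarantee does not require clusters.
First, we relax partitions to covariance matrices, so that the best value $C^*$ for a given cluster size is found by a semidefinite program. We round the solution to a design under which the pseudoinverse estimator is exactly unbiased and has weights of second moment at most $(128\beta^5C^*)^\beta$, whatever the degrees. For fixed $\beta$, this matches the weights of the best clustering up to a constant, in polynomial time and on every graph.
Second, we consider small outcomes observed with independent, possibly heteroskedastic noise, and show that $C^*$ gives a lower bound for all designs and all estimators. Consequently, on every graph, the minimax design effect at order $\beta$ is at most a constant times the $\beta$th power of the additive one, once the outcome bound is divided by the cube of the maximum degree. For odd $\beta$ this exponent is optimal.
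Third, we give graphs and signal levels at which the new design has bounded design effect, while the design effect is at least a power of the degree for every fixed clustering, and for every design if the low-order assumption is dropped.
\end{abstract}

\section{Introduction}

When the outcome of a unit depends on the treatments of its neighbors, an experiment rarely shows the unit under full treatment or full control. Estimators of the total treatment effect (TTE) make up for this with large weights, which amplify any noise in the outcomes. An experimenter can reduce the weights by treating clusters of units together \citep{ugander2013}, or by assuming that outcomes are polynomials of low degree $\beta$ in the treatments \citep{cortez2023}.

\citet{eichhorn2024} combined the two approaches. They defined a pseudoinverse estimator for any design and bounded its variance through the second moments $\gamma_i^2$ of its weights. Under a graph cluster randomized (GCR) design, $\gamma_i^2=O(C^\beta)$ if the neighborhood of unit $i$ meets $C$ clusters. They proposed choosing the clustering from a list of candidates by evaluating their bound, and supported this proposal with simulations. As a direction for further work, they asked how $\gamma_i$ depends on spectral properties of the design.

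This leaves the design problem itself open. Can one compete with the best of all clusterings without searching through them? Is a good clustering needed at all? Which property of a network decides whether the TTE can be estimated about as precisely as in an ordinary A/B test?

We show that one semidefinite program addresses all three questions. The program involves only the covariance of the treatments, whereas $\gamma_i$ depends on their moments up to order $2\beta$. Our main construction bridges this gap. From any covariance that is good for additive interference, it builds a design that is good at order $\beta$.

\subsection{Summary of Results}

A \emph{soft clustering of size $N$} is a positive semidefinite matrix $\Sigma$ with diagonal entries at most $1$ and eigenvalues at most $N$. Write $\Sigma_i$ for its principal submatrix on the neighborhood of $i$. Let $C^*(N)$ be the least $C$ such that some soft clustering of size $N$ satisfies
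\begin{equation}\label{eq:sdp}
\Sigma_i\succeq \one\one^\intercal/C\qquad\text{for every unit } i.
\end{equation}
This is a semidefinite program in $(\Sigma,1/C)$. For the co-membership matrix of a partition, the least possible $N$ is the largest cluster size, and the least possible $C$ is the largest number of clusters meeting a neighborhood.

Let $d$ bound the in- and out-degrees, and let $\ob$ be the largest odd integer that is at most $\beta$. Outcomes are bounded by $B$ in mean square and are observed with independent noise of average variance at most $\sigma^2$. The \emph{design effect} $\Deff_\beta(G,B)$ is $n$ times the minimax mean squared error at $\sigma=1$, where the minimum runs over all designs and all estimators. Section~\ref{sec:setup} has the full definitions.

\begin{theorem}[Summary of Theorems~\ref{thm:bias}, \ref{thm:var} and \ref{thm:lower} and Corollary~\ref{cor:lift}]\label{thm:summary}
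The following hold for every known graph $G$ on $n$ units and every $\beta\ge1$.
\begin{enumerate}[(a)]
\item For each $N\geq1$ there is a design, which can be sampled in expected polynomial time, under which the pseudoinverse estimator is unbiased for outcomes of order $\beta$ and
\[
\var(\widehat{\TTE}_\beta)\le\big(128\beta^5C^*(N)\big)^{\ob}\cdot\frac{\sigma^2+3NdB^2}{n}.
\]
\item If $n^{-1/2}\le B\le1$, then $\Deff_1(G,B)\ge C^*(16d^5/B^2)/3360$.
\item For the same range of $B$, and a constant $K_\beta$ depending only on $\beta$,
\[
\Deff_\beta(G,B/d^3)\le K_\beta\cdot\Deff_1(G,B)^{\ob}.
\]
\end{enumerate}
\end{theorem}

\paragraph{The echo design.} The design in part (a) mixes fresh Gaussian randomness with delayed copies of itself. The copies let the analyst measure, and then subtract, the contamination of each low-order term by terms of higher order. We call it the \emph{echo design}. Its value of $\max_i\gamma_i^2$ is within a factor $K_\beta$ of that of every GCR design with clusters of size at most $N$ (Corollary~\ref{cor:gcr}).

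\paragraph{Optimality.} Parts (a) and (b) apply to each graph separately. In the limit of small outcomes on large graphs of bounded degree, they determine the design effect up to an absolute constant when $\beta\le2$, and up to the power $\ob$ in general. This power cannot be lowered (Theorem~\ref{thm:sharp}).

\paragraph{The value of combining model and design.} Theorem~\ref{thm:sep} gives graphs and a signal level at which the echo design has design effect at most $K_\beta$. On these graphs, Bernoulli randomization of any fixed clustering has design effect $\Omega(d^{1/2})$, even for additive outcomes. Without the low-order assumption, every design has design effect $\Omega(d^{1/4})$. Both lower bounds hold for all estimators.

\paragraph{Scope.} Our gains concern the coefficient of $\sigma^2$, so they matter when noise dominates the systematic part of the outcomes. When $\sigma=0$, part (a) recovers the bound in Corollary 3 of \citet{eichhorn2024} for the best clustering, up to $K_\beta$. It does not then improve on the bound of \citet{kandiros2024}.

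\subsection{Related Work}

\paragraph{Outcome model assumptions.} \citet{cortez2023} constructed an unbiased estimator for order-$\beta$ outcomes under Bernoulli assignment. \citet{eichhorn2024}, the closest work to ours, extended it to general designs, following \citet{swaminathan2017}. The view of such weights as Riesz representers is due to \citet{harshaw2022}. We keep their estimator and change the design.

\paragraph{Design of clustered experiments.} \citet{ugander2023} randomize the partition, and \citet{viviano2023} choose one through a semidefinite relaxation of the error of a difference in means. These methods return clusters. Our relaxation is never rounded to a partition, and Theorem~\ref{thm:sep} shows that rounding it to a fixed partition can lose a power of the degree.

\paragraph{Covariance-based designs.} Several authors optimize the covariance of the treatments and then apply Gaussian rounding in the manner of \citet{goemans1995}. \citet{bhat2020} do so without interference, and \citet{chen2023} and \citet{thiyageswaran2026} do so for estimators that are biased under interference. \citet{borusyak2026} optimize the covariance for a linear exposure model. In these works the objective is a function of the covariance, which $\gamma_i$ in general is not. The largest eigenvalue of the covariance is a standard measure of robustness \citep{efron1971,harshaw2024}.

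\paragraph{Minimax theory.} Under unrestricted neighborhood interference, the conflict graph design of \citet{kandiros2024} has variance $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of the two-hop graph. It uses each outcome with probability of order $1/\lambda$, so it multiplies the noise variance by order $\lambda$. On a $d$-regular graph this is at least of order $d$. \citet{kandiros2026} and \citet{karwa2026} prove lower bounds over all designs and estimators in exposure mapping models. These bounds are for noiseless outcomes and do not restrict the interaction order.

\paragraph{Technical sources.} The quantity $\one^\intercal\Sigma_i^{-1}\one$ behind \eqref{eq:sdp} is known elsewhere as an effective number of species \citep{solow1994} and as magnitude \citep{leinster2013}. The goal of making Gaussian rounding reproduce prescribed moments exactly goes back, for bilinear forms, to \citet{krivine1979}. Our variance bound uses a standard tensorization over Wiener chaos \citep{janson1997}. The graph in Theorem~\ref{thm:sep} is the noisy hypercube, a familiar source of semidefinite gaps \citep{khot2015}, sparsified as in \citet{alon1994}.

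\section{Set-up and Notation}\label{sec:setup}

There are $n$ units and a known directed graph $G$. The in-neighborhood $\cN_i$ of unit $i$ contains $i$. We fix $d\ge2$ such that each $\cN_i$ has at most $d$ units and each unit lies in at most $d$ neighborhoods. We code treatments as signs $s\in\{-1,1\}^n$, with $s_j=1$ if $j$ is treated. The symbols $K$ and $c$ denote positive absolute constants, and $K_\beta$ and $c_\beta$ denote positive constants depending only on $\beta$.

\subsection{Low-order Outcome Models}

Let $\cP_i^\beta$ be the space of multilinear polynomials of degree at most $\beta$ in $(s_j)_{j\in\cN_i}$.

\begin{assumption}[Order $\beta$]\label{ass:order}
Each potential outcome function $Y_i$ lies in $\cP_i^\beta$.
\end{assumption}

The case $\beta=1$ is additive interference, and $\beta=d$ is unrestricted neighborhood interference. Write $B_i=\max_s|Y_i(s)|$ and $\|Y\|^2=\frac1n\sum_iB_i^2$.

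\begin{assumption}[Outcome and noise levels]\label{ass:size}
We have $\|Y\|\le B$. We observe $Y_i(s)+\varepsilon_i$, where the $\varepsilon_i$ have mean zero and are independent of each other and of the design. Their variances satisfy $\frac1n\sum_i\sigma_i^2\le\sigma^2$.
\end{assumption}

The bounded, noiseless model of \citet{eichhorn2024} is contained in the case $\sigma=0$.

\subsection{Total Treatment Effect}

The estimand is $\TTE=\frac1n\sum_i\big(Y_i(\one)-Y_i(-\one)\big)$. A design is a distribution for $s$, possibly generated from auxiliary randomness that the estimator may also use. For a design and an estimator, the design effect is $n$ times the largest mean squared error under Assumptions~\ref{ass:order} and \ref{ass:size} with $\sigma=1$. Its infimum over all designs and estimators is $\Deff_\beta(G,B)$.

Call a square-integrable random variable $W$ a \emph{valid weight} for unit $i$ at order $\beta$ if
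\[
\E[Wf(s)]=f(\one)-f(-\one)\qquad\text{for all }f\in\cP_i^\beta.
\]
Valid weights $W_i$ give the unbiased estimator $\frac1n\sum_iW_i(Y_i(s)+\varepsilon_i)$.

Let $\tilde z_i$ be the vector of monomials of degree at most $\beta$ in the indicators $z_j=(1+s_j)/2$, $j\in\cN_i$. Let $\theta_i=\tilde z_i(\one)-\tilde z_i(-\one)$. The \emph{pseudoinverse estimator} $\widehat{\TTE}_\beta$ uses the weights
\[
w_i=\big\langle\E[\tilde z_i\tilde z_i^\intercal]^\dagger\theta_i,\tilde z_i\big\rangle,\qquad\text{and we write}\qquad\gamma_{i,\beta}^2=\E[w_i^2].
\]

\begin{lemma}\label{lem:proj}
If $W$ is a valid weight for $i$, then $w_i$ is valid and $\gamma_{i,\beta}^2\le\E[W^2]$.
\end{lemma}
\begin{proof}
Validity says that $\E[W\tilde z_i]=\theta_i$. So $w_i$ is the orthogonal projection of $W$ onto the span of the entries of $\tilde z_i$.
\end{proof}

\subsection{Soft Clusterings}

For $N\ge1$, let $\cK_N=\{\Sigma:0\preceq\Sigma\preceq NI,\ \Sigma_{jj}\le1\text{ for all }j\}$. For $\Sigma\succeq0$, define
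\begin{equation}\label{eq:Ci}
C_i(\Sigma)=\inf\{C>0:\Sigma_i\succeq\one\one^\intercal/C\}=\sup_{a\in\mathbb R^{\cN_i}}\big(2a^\intercal\one-a^\intercal\Sigma_ia\big).
\end{equation}
The two expressions agree by optimizing the scale of $a$. The function $C_i$ is convex, and it equals $\one^\intercal\Sigma_i^{-1}\one$ when $\Sigma_i$ is invertible. On $\cK_N$ it is at least $1$. In this notation $C^*(N)=\min_{\Sigma\in\cK_N}\max_iC_i(\Sigma)$, and taking $\Sigma=I$ gives $C^*(N)\le d$.

\begin{example}\label{ex:soft}
Take a partition into clusters $S$ of size at most $N$. Then $\Sigma=\sum_S\one_S\one_S^\intercal$ lies in $\cK_N$, and by \eqref{eq:Ci}, $C_i(\Sigma)$ is the number of clusters meeting $\cN_i$. For a random partition of this kind, the expected matrix has $C_i\le1/\Pr(\cN_i\text{ lies in one cluster})$.

Overlapping communities are also covered. Suppose that each has size at most $N$, each unit belongs to at most $C$ of them, and each neighborhood lies inside one. Then $\Sigma=C^{-1}\sum_S\one_S\one_S^\intercal$ lies in $\cK_N$ and has $C_i(\Sigma)\le C$.
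\end{example}

\section{The Echo Design}\label{sec:design}

\subsection{Deriving the Design}

Suppose that $h\sim N(0,\Sigma)$ and that, given $h$, the treatments are independent with means $x_j=\sin h_j$. Condition \eqref{eq:sdp} provides a Gaussian variable $u$ of variance at most $C$ that has covariance $1$ with every $h_j$, $j\in\cN_i$. Integration by parts gives $\E[uf(s)]=\E\langle\nabla f(x),\cos h\rangle$. If $\Sigma$ has unit diagonal and $f$ is linear, this is a fixed multiple of $f(\one)-f(-\one)$.

For cubic $f$ the gradient is evaluated at the random point $x$, so an extra term appears. This term involves the correlations between pairs of neighbors, about which \eqref{eq:sdp} says very little. We will not try to bound it. We will store an earlier copy of the random vectors that produce it, and feed that copy into the treatment probabilities through fresh Gaussian multipliers. Differentiating in those multipliers measures the extra term. The measurement has its own error, but of higher degree, so the process stops at degree $\beta$.

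\subsection{Construction and Sampling}

Fix $\Sigma\in\cK_N$ and put $\bar\Sigma=I+\frac12(\Sigma-\diag\Sigma)$. This matrix has unit diagonal and satisfies $\bar\Sigma\succeq\frac12(I+\Sigma)$. Therefore
\begin{equation}\label{eq:reg}
\tfrac12I\preceq\bar\Sigma\preceq\big(1+\tfrac N2\big)I,\qquad C_i(\bar\Sigma)\le2C_i(\Sigma).
\end{equation}
A \emph{cell} is a triple $a=(b,r,m)$ with type $b\in\{0,1\}$, index $r\in\{1,\dots,\beta\}$ and age $m\in\{0,\dots,\beta-1\}$. There are $L=2\beta^2$ cells. For each cell $a$ and each $t\in\mathbb Z$, draw an independent vector $h_a^t\sim N(0,\bar\Sigma/\beta)$. The index $t$ is internal to the randomization, and only one experiment is run.

With all products and functions of vectors taken entrywise, define $y_a^t,x^t\in[-1,1]^n$ by
\begin{equation}\label{eq:rec}
\begin{gathered}
y^t_{(0,r,0)}=\one,\qquad y^t_{(1,r,0)}=x^{t-1},\qquad y^t_{(b,r,m+1)}=\cos\big(h^{t-1}_{(b,r,m)}\big)\,y^{t-1}_{(b,r,m)},\\
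x^t=\frac1L\sum_a\sin(h_a^t)\,y_a^t.
\end{gathered}
\end{equation}
Given the Gaussian vectors, the design $\Echo(\Sigma,\beta)$ draws the signs $s_j$ independently with means $x_j^0$.

\begin{lemma}\label{lem:exist}
The recursion \eqref{eq:rec} has a unique solution, and this solution is stationary in $t$. The entry $x_j^t$ depends only on the $j$th entries of the Gaussian vectors at times up to $t$, and $y^t_{a,j}$ only on those at times before $t$. Negating all the vectors $h_a^0$ negates $x^0$, so each unit is treated with probability $1/2$. The design can be sampled exactly from an expected $O(\beta^3\log(2n))$ Gaussian vectors.
\end{lemma}
\begin{proof}
For $a=(b,r,m)$, put $\rho_a^t=\sin(h_a^t)\prod_{q=1}^m\cos\big(h^{t-q}_{(b,r,m-q)}\big)$. Eliminating $y$ gives
\begin{equation}\label{eq:fix}
x^t=\frac1L\sum_{r,m}\rho^t_{(0,r,m)}+\frac1L\sum_{r,m}\rho^t_{(1,r,m)}\,x^{t-m-1}.
\end{equation}
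The right side maps sequences in $[-1,1]^n$ to such sequences and contracts the supremum distance by a factor $1/2$. It therefore has a unique fixed point, obtained by iterating from zero. The iteration shows stationarity and the stated dependence. The symmetry holds because sine is odd and $y^0$ does not involve $h^0$.

To sample $s_j$, start with $t=0$ and $v=1$. Choose a uniform cell $a=(b,r,m)$ and multiply $v$ by $\rho^t_{a,j}$. If $b=1$, replace $t$ by $t-m-1$ and repeat. If $b=0$, stop and output a sign with mean $v$. As a function of the starting time, the conditional mean of the output solves \eqref{eq:fix}, so it equals $x^0_j$. Run this independently for each unit, generating the shared Gaussian vectors when they are needed. The longest of $n$ geometric runs has expected length $O(\log(2n))$, and each round moves back at most $\beta$ time steps.
\end{proof}

\section{Bias}\label{sec:bias}

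We now construct valid weights under $\Echo(\Sigma,\beta)$. Fix a unit $i$ and restrict all vectors to $\cN_i$. For each cell $a$, define
\[
u_a=\beta\,\one^\intercal\bar\Sigma_i^{-1}h_a^0,\qquad\text{and put}\qquad u_A=\prod_{a\in A}u_a
\]
for a set $A$ of cells. The $u_a$ are independent centered Gaussian variables, and
\begin{equation}\label{eq:u}
\cov(u_a,h^0_{a,j})=1\quad(j\in\cN_i),\qquad\E[u_a^2]=\beta C_i(\bar\Sigma)\le2\beta C_i(\Sigma).
\end{equation}

Call a set $A$ of $k$ cells \emph{admissible} if $1\le k\le\beta$ and all its ages are less than $k$. For $1\le l\le\beta-k$, let
\[
A*l=\{(b,r,m+1):(b,r,m)\in A\}\cup\{(1,r,0):1\le r\le l\}.
\]
This is an admissible set of $k+l$ cells. For $f\in\cP_i^\beta$, regarded as a polynomial on $\mathbb R^{\cN_i}$, write $\nabla^kf(x)[v_1,\dots,v_k]$ for its $k$th derivative as a symmetric multilinear form. Define
\[
\Theta_f(A)=\E\,\nabla^kf(0)\big[y_a^0:a\in A\big].
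\]

\begin{lemma}[Echo identity]\label{lem:echo}
For every $f\in\cP_i^\beta$ and every admissible set $A$ of $k$ cells,
\[
L^k\,\E[u_Af(s)]=e^{-k/(2\beta)}\,\Theta_f(A)+\sum_{l=1}^{\beta-k}\frac{\Theta_f(A*l)}{l!}.
\]
\end{lemma}
\begin{proof}
Since $f$ is multilinear, $\E[u_Af(s)]=\E[u_Af(x^0)]$. Condition on all times before $0$, which fixes the vectors $y_a^0$. Let $\partial_a$ denote differentiation with respect to $h_a^0$ in the direction $\one$. By \eqref{eq:u}, Gaussian integration by parts replaces each factor $u_a$ with $\partial_a$. We have $\partial_ax^0=L^{-1}\cos(h_a^0)y_a^0$, and $\partial_{a'}\partial_ax^0=0$ for $a'\ne a$. Hence
\begin{align*}
L^k\,\E[u_Af(s)]&=\E\,\nabla^kf(x^0)\big[\cos(h_a^0)y_a^0:a\in A\big]\\
&=\sum_{l=0}^{\beta-k}\frac1{l!}\,\E\,\nabla^{k+l}f(0)\big[(\cos(h_a^0)y_a^0)_{a\in A},\underbrace{x^0,\dots,x^0}_{l}\big],
\end{align*}
where the second line is Taylor's formula for a polynomial.

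Consider $l=0$. The vectors $h_a^0$ are independent of each other and of $y^0$, and $\E\cos(h_a^0)=e^{-1/(2\beta)}\one$. By multilinearity the term equals $e^{-k/(2\beta)}\Theta_f(A)$.

For $l\ge1$, the arguments of the form are exactly the vectors $y^1_{a}$ with $a\in A*l$, by \eqref{eq:rec}. By stationarity they have the same joint law as the vectors $y^0_a$ with $a\in A*l$. The expectation is therefore $\Theta_f(A*l)$.
\end{proof}

\begin{example}
Let $\beta=3$ and $a=(0,1,0)$. The weight $u_a$ is meant to recover $\nabla f(0)[\one]$, but it also picks up the cubic term $\E\,\nabla^3f(0)[\cos h_a^0,x^0,x^0]$. The cells $(0,1,1)$, $(1,1,0)$ and $(1,2,0)$ hold the vectors $\cos h_a^{-1}$, $x^{-1}$ and $x^{-1}$, which have the same joint law as these three arguments. The product of their three weights measures the cubic term exactly, because $f$ has no terms of degree four.
\end{example}

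The identity is triangular in $|A|$, so we can solve it. By downward induction on $k=|A|$, define
\begin{equation}\label{eq:WA}
W_A=e^{k/(2\beta)}\Big(L^ku_A-\sum_{l=1}^{\beta-k}\frac{W_{A*l}}{l!}\Big).
\end{equation}
Let $A_k=\{(0,r,0):1\le r\le k\}$, and put
\[
W=2\sum_{k\le\beta,\ k\text{ odd}}\frac{W_{A_k}}{k!}.
\]
This is a polynomial in the variables $u_a$. Let $W_i$ be the sum of its terms of odd degree.

\begin{theorem}\label{thm:bias}
Let $\beta$ be odd and $\Sigma\in\cK_N$. Under $\Echo(\Sigma,\beta)$, the weight $W_i$ is valid at orders $\beta$ and $\beta+1$, and
\[
\E[W_i^2]\le\big(128\beta^5C_i(\Sigma)\big)^\beta.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:echo} and downward induction give $\E[W_Af(s)]=\Theta_f(A)$ for all $f\in\cP_i^\beta$. The cells of $A_k$ hold the vector $\one$, so $\Theta_f(A_k)=\nabla^kf(0)[\one,\dots,\one]$. Taylor's formula now gives $\E[Wf(s)]=f(\one)-f(-\one)$.

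Let $f\in\cP_i^{\beta+1}$. Its odd part $f_{\rm odd}$ lies in $\cP_i^\beta$. Negating $h^0$ preserves the law of the Gaussian vectors, and it negates $x^0$ and every $u_a$. It follows that
\[
\E[W_if(s)]=\E[Wf_{\rm odd}(s)]=f(\one)-f(-\one),\qquad\E[W_i^2]\le\E[W^2].
\]

It remains to bound the $L^2$ norm of $W$. Put $M=(8\beta^5C_i(\Sigma))^{\beta/2}$. By \eqref{eq:u} and independence, $\|L^ku_A\|_2\le M$ for each admissible $A$. We claim that $\|W_A\|_2\le\sqrt e\,4^{\beta-k}M$. This is clear for $k=\beta$. For $k<\beta$, induction and \eqref{eq:WA} give
\[
\|W_A\|_2\le\sqrt e\,M\Big(1+4^{\beta-k}\sqrt e\,(e^{1/4}-1)\Big)\le\sqrt e\,4^{\beta-k}M,
\]
because $\sqrt e\,(e^{1/4}-1)<\frac12$. The same inequality gives $\|W\|_2\le2\sqrt e\,(e^{1/4}-1)4^\beta M\le4^\beta M$.
\end{proof}

\section{Variance}\label{sec:var}

Under the echo design, the treatments of distant units may be dependent. A bound that counts dependent pairs would then be vacuous, so we use the spectral constraint on $\Sigma$.

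\begin{theorem}\label{thm:var}
Let $\beta\ge1$ and $\Sigma\in\cK_N$, and suppose that Assumptions~\ref{ass:order} and \ref{ass:size} hold. Under $\Echo(\Sigma,\ob)$, the estimator $\widehat{\TTE}_\beta$ is unbiased, $\cov(s)\preceq(N+2)I$, and
\[
\gamma_{i,\beta}^2\le\big(128\beta^5C_i(\Sigma)\big)^{\ob},\qquad
\var(\widehat{\TTE}_\beta)\le\frac1{n^2}\sum_{i=1}^n\gamma_{i,\beta}^2\big(\sigma_i^2+3NdB_i^2\big).
\]
The same holds for the estimator with weights $W_i$, with $\E[W_i^2]$ in place of $\gamma_{i,\beta}^2$.
\end{theorem}

Generate the final coin of unit $j$ from a private standard Gaussian variable $g_j$. We say that $g_j$ and all the entries $h^t_{a,j}$ \emph{belong} to $j$.

\begin{lemma}\label{lem:chaos}
Let $S_1,\dots,S_n$ be sets of units such that each unit lies in at most $q$ of them. Let $Z_i$ be a square-integrable function of the Gaussian variables belonging to $S_i$. Then $\var(\sum_iZ_i)\le(N+2)q\sum_i\var(Z_i)$.
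\end{lemma}
\begin{proof}
For vectors $a_i$ supported on $S_i$, the bounds \eqref{eq:reg} and Cauchy--Schwarz give
\[
\Big(\sum_ia_i\Big)^{\!\intercal}\bar\Sigma\Big(\sum_ia_i\Big)\le\big(1+\tfrac N2\big)q\sum_i\|a_i\|^2\le(N+2)q\sum_ia_i^\intercal\bar\Sigma a_i.
\]
The same inequality holds with $I$ in place of $\bar\Sigma$. Let $H$ be the closed linear span of all the Gaussian variables, and $H_i$ that of the variables belonging to $S_i$. Summing over the independent vectors $h_a^t$ and $g$, we obtain
\begin{equation}\label{eq:frame}
\Big\|\sum_iF_i\Big\|^2\le(N+2)q\sum_i\|F_i\|^2\qquad\text{for all }F_i\in H_i.
\end{equation}
Inequality \eqref{eq:frame} extends to $F_i\in H_i\otimes H^{\otimes(k-1)}$, by expanding the last $k-1$ factors in an orthonormal basis.

By the Wiener chaos decomposition \citep{janson1997}, $Z_i-\E Z_i$ corresponds linearly to a sequence of symmetric tensors $F_{i,k}\in H_i^{\otimes k}$, with $\var(Z_i)=\sum_{k\ge1}k!\,\|F_{i,k}\|^2$. Apply the extended inequality for each $k$ and sum.
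\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Unbiasedness and the bound on $\gamma_{i,\beta}$ follow from Theorem~\ref{thm:bias} and Lemma~\ref{lem:proj}. By Assumption~\ref{ass:size},
\[
n^2\var(\widehat{\TTE}_\beta)=\sum_i\gamma_{i,\beta}^2\sigma_i^2+\var\Big(\sum_iw_iY_i(s)\Big).
\]
By Lemma~\ref{lem:exist}, $w_iY_i(s)$ is a function of the variables belonging to $\cN_i$. Its variance is at most $\gamma_{i,\beta}^2B_i^2$. Apply Lemma~\ref{lem:chaos} with $q=d$, and note that $N+2\le3N$. The argument for $W_i$ is identical. For the covariance bound, apply the lemma with $S_j=\{j\}$ and $Z_j$ a multiple of $s_j$.
\end{proof}

\subsection{Comparison with Other Designs}

A GCR design fixes a partition and treats its clusters independently with probability $p\in(0,1)$.

\begin{corollary}\label{cor:gcr}
Let $\Sigma$ attain $C^*(N)$. Under $\Echo(\Sigma,\ob)$, the value of $\max_i\gamma_{i,\beta}^2$ is at most $(128\beta^6)^{\ob}$ times its value under any GCR design with clusters of size at most $N$.
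\end{corollary}
\begin{proof}
Suppose that $\cN_i$ meets $C$ clusters and that no neighborhood meets more. By Lemma 4 of \citet{eichhorn2024}, the GCR design has
\[
\gamma_{i,\beta}^2=\sum_{k=1}^{\beta}\binom Ck\Big[\Big(\frac{1-p}p\Big)^k-2(-1)^k+\Big(\frac p{1-p}\Big)^k\Big].
\]
Each bracket is nonnegative, and it is at least $4$ for odd $k$. Keep the term $k=\ob$ if $C\ge\ob$, and the term $k=1$ otherwise. This gives $\gamma_{i,\beta}^2\ge(C/\beta)^{\ob}$. Example~\ref{ex:soft} gives $C^*(N)\le C$, so Theorem~\ref{thm:var} completes the proof.
\end{proof}

The construction also converts an arbitrary design for additive interference into one for order $\beta$.

\begin{corollary}\label{cor:any}
Suppose that some design has $\cov(s)\preceq NI$ and has weights that are valid at order $1$, with second moments $\Gamma_i$. Then $\Sigma=\cov(s)$ lies in $\cK_N$ and $C_i(\Sigma)\le\Gamma_i/4$. Hence $\gamma_{i,\beta}^2\le(32\beta^5\Gamma_i)^{\ob}$ for every $i$ under $\Echo(\Sigma,\ob)$.
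\end{corollary}
\begin{proof}
A valid weight has mean zero and has covariance $2$ with each $s_j$, $j\in\cN_i$. Cauchy--Schwarz gives $4(a^\intercal\one)^2\le\Gamma_i\,a^\intercal\Sigma_ia$ for all $a$.
\end{proof}

This gives a spectral description of the attainable weights. Every design with $\cov(s)\preceq NI$ under which the pseudoinverse estimator is unbiased has $\max_i\gamma_{i,\beta}^2\ge4C^*(N)$. Some design with $\cov(s)\preceq(N+2)I$ achieves $K_\beta C^*(N)^{\ob}$.

\section{Lower Bounds}\label{sec:lower}

We next allow arbitrary estimators, including biased and nonlinear ones. Throughout this section $\sigma=1$. All our lower bounds use the following standard Bayesian argument.

\begin{lemma}\label{lem:bayes}
Let $\xi\mapsto Y^\xi$ be a linear map from a Euclidean space to outcomes of order $\beta$, with $\E\|Y^\xi\|^2\le B^2/4$ for standard Gaussian $\xi$. Fix variances $\sigma_i^2$ with average at most $1$, such that $Y_i^\xi\equiv0$ whenever $\sigma_i=0$. Put
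\[
J(s)=\inf_{v:\,\TTE(Y^v)\ne0}\ \frac{\|v\|^2+\sum_{i:\sigma_i>0}Y_i^v(s)^2/\sigma_i^2}{\TTE(Y^v)^2}.
\]
Under any design with $\E J(s)\le\bar J$, every estimator has design effect at least $n/(140\bar J)$.
\end{lemma}
\begin{proof}
Draw $\xi$ from the standard Gaussian prior and use Gaussian noise. Given the assignment and the data, $\xi$ is Gaussian, and the numerator above is its precision form. So the TTE is conditionally Gaussian with variance $1/J(s)$. Any estimator therefore errs by at least $\frac12J(s)^{-1/2}$ with conditional probability at least $0.6$.

By Markov's inequality, $\Pr(J(s)\le10\bar J)\ge0.9$ and $\Pr(\|Y^\xi\|>B)\le0.25$. With probability at least $0.54-0.25=0.29$, the outcomes lie in the model and the squared error is at least $1/(40\bar J)$. The worst-case mean squared error is thus at least $0.29/(40\bar J)\ge1/(140\bar J)$.
\end{proof}

\subsection{A Bound for Every Graph}

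\begin{theorem}\label{thm:lower}
Let $n^{-1/2}\le B\le1$ and $N=16d^5/B^2$. Then $\Deff_1(G,B)\ge C^*(N)/3360$.
\end{theorem}

The proof reads an additive effect off the dual of the semidefinite program. Under any assignment, the signal from this effect splits into a small part and a part that can be mistaken for a change in baseline outcomes.

\begin{proof}
Let $\kappa=\min_{\Sigma\in\cK_N}\max_iC_i(\Sigma+I)$. Since $(\Sigma+I)/2\in\cK_N$ whenever $\Sigma\in\cK_N$, we have $C^*(N)\le2\kappa$.

If $\kappa\le4$, apply Lemma~\ref{lem:bayes} with $Y_i^\xi=B\xi s_i/2$ and $\sigma_i=1$. Here $J=B^{-2}+n/4\le2n$, so $\Deff_1\ge1/280$, which suffices. Assume from now on that $\kappa>4$.

\textbf{Step 1: A dual solution.} The function $\sum_i\lambda_iC_i(\Sigma+I)$ is continuous, convex in $\Sigma\in\cK_N$, and linear in the probability vector $\lambda$. Let $(\Sigma,\lambda)$ be a saddle point. In what follows, the index $i$ ranges over units with $\lambda_i>0$. These have $C_i(\Sigma+I)=\kappa$. Put $a_i=(\Sigma_i+I)^{-1}\one$, extended by zeros. Then
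\[
a_i^\intercal\one=\kappa=a_i^\intercal\Sigma a_i+\|a_i\|^2,\qquad\text{and hence}\qquad\|a_i\|_1^2\le d\kappa.
\]
The gradient of $C_i(\cdot+I)$ at $\Sigma$ is $-a_ia_i^\intercal$. First-order optimality gives
\begin{equation}\label{eq:foc}
\sum_i\lambda_ia_i^\intercal\Sigma'a_i\le\sum_i\lambda_ia_i^\intercal\Sigma a_i\le\kappa\qquad\text{for all }\Sigma'\in\cK_N.
\end{equation}

\textbf{Step 2: Making the weights comparable.} At most $N/d$ units have $\lambda_i>d/N$, so the union $S$ of their neighborhoods has size at most $N$. Taking $\Sigma'=\one_S\one_S^\intercal$ in \eqref{eq:foc} shows that their total weight is at most $1/\kappa<1/4$. Call these units heavy.

Write $i\sim i'$ if $\cN_i$ and $\cN_{i'}$ intersect. Each unit is related to at most $d^2$ units, so $\lambda_i^+=\max_{i'\sim i}\lambda_{i'}$ satisfies $\sum_i\lambda_i^+\le d^2$. Take logarithms to base $d^4$. For $U$ uniform on $[0,1)$, give unit $i$ the level $\lfloor\log(1/\lambda_i)+U\rfloor$. Call $i$ cut if some $i'\sim i$ has a lower level. This has probability at most $\log(\lambda_i^+/\lambda_i)$. By Jensen's inequality, the expected weight of the cut units is at most $\log\sum_i\lambda_i^+\le1/2$. Fix $U$ for which this weight is at most $1/2$.

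Let $V$ be the set of units that are neither heavy nor cut, so that $\lambda(V)\ge1/4$. Let $V_k$ be its units of level $k$. The sets $S_k=\bigcup_{i\in V_k}\cN_i$ are disjoint. For $j\in S_k$, put $\pi_j=\lambda(V_k)/|S_k|$. Weights within a level differ by a factor of at most $d^4$, and $|S_k|\le d|V_k|$. Therefore
\begin{equation}\label{eq:pi}
\sum_j\pi_j\le1,\qquad\lambda_i\le d^5\pi_j\quad\text{for }i\in V_k,\ j\in S_k.
\end{equation}

\textbf{Step 3: Splitting the signal.} Let $F$ be the matrix with rows $\sqrt{\lambda_i}\,a_i^\intercal$, $i\in V$. By \eqref{eq:foc}, $\tr(F^\intercal F\Sigma')\le\kappa$ on $\cK_N$. The point $I/2$ is strictly feasible, so semidefinite duality gives $Q_1,Q_2\succeq0$, with $Q_1$ diagonal, such that
\[
F^\intercal F\preceq Q:=Q_1+Q_2,\qquad\tr Q_1+N\tr Q_2\le\kappa.
\]
The matrix $F^\intercal F$ is block diagonal with respect to the sets $S_k$ and the complement of their union. Replacing $Q_2$ by its block diagonal part preserves both inequalities, so we do this.

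Put $F_l=FQ^\dagger Q_l$ for $l=1,2$. Since $\ker Q\subseteq\ker F$, we have $F=F_1+F_2$. Moreover $F_l^\intercal F_l\preceq Q_lQ^\dagger Q_l\preceq Q_l$. Consequently
\begin{equation}\label{eq:split}
\|F_1s\|^2\le\kappa\quad\text{for all }s\in\{-1,1\}^n,\qquad\sum_{i,j}(F_2)_{ij}^2\le\kappa/N.
\end{equation}
For $i\in V_k$, row $i$ of $F_2$ is supported on $S_k$.

\textbf{Step 4: The prior.} For $i\in V$, let $\sigma_i^2=n\lambda_i$ and
\[
Y_i^\xi(s)=\frac{\sigma_i}{\sqrt\kappa}\Big(\xi_0\,(Fs)_i+\sum_{j\in\bigcup_kS_k}\frac{(F_2)_{ij}}{\sqrt{\pi_j}}\,\xi_j\Big).
\]
For all other units, let $\sigma_i=0$ and $Y_i^\xi=0$. These outcomes are additive, and the sum over $j$ is a baseline. By \eqref{eq:pi}, \eqref{eq:split} and the bound $\lambda_i\le d/N$,
\[
\E\|Y^\xi\|^2\le\frac2\kappa\sum_{i\in V}\lambda_i\Big(\lambda_i\|a_i\|_1^2+\sum_j\frac{(F_2)_{ij}^2}{\pi_j}\Big)\le\frac{2d^2+2d^5}N\le\frac{B^2}4.
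\]
Given $s$, take $v_0=1$ and $v_j=-\sqrt{\pi_j}\,s_j$. Then $\|v\|^2\le2$ and $Y_i^v(s)/\sigma_i=(F_1s)_i/\sqrt\kappa$, so the numerator in $J(s)$ is at most $3$. Also
\[
\TTE(Y^v)=2\lambda(V)\sqrt{\kappa/n}\ge\tfrac12\sqrt{\kappa/n}.
\]
Thus $J(s)\le12n/\kappa$ for every $s$. Lemma~\ref{lem:bayes} gives $\Deff_1\ge\kappa/1680\ge C^*(N)/3360$.
\end{proof}

\begin{corollary}\label{cor:lift}
If $n^{-1/2}\le B\le1$, then $\Deff_\beta(G,B/d^3)\le K_\beta\Deff_1(G,B)^{\ob}$, and an echo design achieves this bound.

For graphs $G_n$ with a common degree bound, define
\[
\Deff_\beta^0=\lim_{B\downarrow0}\limsup_{n\to\infty}\Deff_\beta(G_n,B),\qquad C^*_\infty=\lim_{N\to\infty}\limsup_{n\to\infty}C^*_{G_n}(N).
\]
Then, whatever the degree bound,
\[
C^*_\infty/3360\ \le\ \Deff_1^0\ \le\ \Deff_\beta^0\ \le\ (128\beta^5C^*_\infty)^{\ob}.
\]
\end{corollary}
\begin{proof}
For $N=16d^5/B^2$ we have $3Nd(B/d^3)^2=48$. Theorem~\ref{thm:var} gives design effect at most $49(128\beta^5C^*(N))^{\ob}$, and Theorem~\ref{thm:lower} bounds $C^*(N)$.

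The limits exist by monotonicity. The first inequality follows from Theorem~\ref{thm:lower}, and the second holds because the models are nested. For the third, apply Theorem~\ref{thm:var} with $N$ fixed, let $n\to\infty$ and then $B\downarrow0$, and finally let $N\to\infty$.
\end{proof}

\subsection{Sharpness of the Exponent}

\begin{theorem}\label{thm:sharp}
Let $\beta$ be odd, let $C\ge2$ be an integer, and put $d=C^{2\beta+2}+1$. There are arbitrarily large graphs with degrees at most $d$ and $C^*(1)\le C+1$ such that, whenever $C^\beta/n\le B^2\le1/d$,
\[
\Deff_1(G,B)\le KC\qquad\text{and}\qquad\Deff_\beta(G,B)\ge c_\beta C^\beta.
\]
\end{theorem}

The proof is in Appendix~\ref{app}. Since the models are nested, the exponent $\ob$ in Theorem~\ref{thm:summary}(a) and (c) is optimal for every $\beta$. In these graphs the singleton partition attains $C+1$. So, for odd $\beta$, no choice of design and estimator improves in general on the factor $C^\beta$ by which cluster randomization multiplies the noise variance.

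\subsection{Improvement on Cluster Randomization}

\begin{theorem}\label{thm:sep}
For every sufficiently large integer $D$, there is an undirected graph with $n=2^D$ and degrees at most $d=D^2+1$ such that the following hold at $B^2=D^5/n$.
\begin{enumerate}[(a)]
\item For every $\beta$, an echo design with the pseudoinverse estimator has design effect at most $K_\beta$ at order $\beta$.
\item Fix any partition and treat its clusters independently, with any probabilities. Then every estimator has design effect at least $c\,d^{1/2}$, already at order $1$.
\item Under unrestricted neighborhood interference, every design and estimator has design effect at least $c\,d^{1/4}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. Part (b) includes unit randomization, but it makes no claim about random partitions.

\section{Practical Considerations}

\subsection{Computational Efficiency}

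The procedure solves one semidefinite program and draws $O(\beta^3\log(2n))$ Gaussian vectors in expectation. Each weight $W_i$ then needs one linear solve of size $|\cN_i|$ and a recursion with at most $2^\beta$ terms. No design matrix has to be computed or inverted. The running time is polynomial for fixed $\beta$, counting real arithmetic and Gaussian draws at unit cost.

Unbiasedness holds for every feasible $\Sigma$, so an approximate optimizer is enough. When noise variances are equal and degrees vary, one can minimize the convex function $\sum_iC_i(\Sigma)^{\ob}$ in place of the maximum.

\subsection{Choice of Parameters}

Theorem~\ref{thm:var} suggests taking $N$ of order $\sigma^2/(dB^2)$, provided that this is at least $1$. The bound $B$ includes baseline outcomes, after any known prediction has been subtracted. Only variation that is independent across units counts as noise.

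A treatment probability $p<1/2$ can be obtained by using \eqref{eq:rec} at order $\beta$ and treating $j$ with probability $p(1+x_j^0)$. The conditional mean of an outcome is still a multilinear polynomial of degree at most $\beta$ in $x^0$. Full treatment and full control correspond to the points $(1/p-1)\one$ and $-\one$. Hence
\[
\sum_{k=1}^\beta\big((1/p-1)^k-(-1)^k\big)\frac{W_{A_k}}{k!}
\]
is a valid weight. The bounds on $\|W_A\|_2$ in the proof of Theorem~\ref{thm:bias} show that its second moment is at most $(128\beta^5C_i(\Sigma)/p^2)^\beta$.

Our constants are large, and we report no simulations. The results establish how the variance scales with the graph. They do not show that the design as written outperforms clustering on graphs of moderate degree.

\section{Conclusion}

For low-order outcomes, the small weights that a clustering provides can be obtained from a covariance matrix alone, and the best such matrix can be computed. When noise dominates, its value also limits every other procedure. In that regime, the networks that permit precise experiments at a fixed order are the same as those that permit them under additive interference.

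Three questions remain. For $\beta\ge3$, our upper and lower bounds on a given graph differ by a power, and we do not know whether an efficient method can be optimal up to a constant on every graph. The factor $d^3$ in Corollary~\ref{cor:lift} can probably be reduced. Finally, simpler roundings with better dependence on $\beta$ and $p$ would be needed for routine use.

\appendix
\section{Omitted Proofs}\label{app}

Both proofs apply Lemma~\ref{lem:bayes} with $\sigma_i=1$ for all $i$.

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Let $m$ be a multiple of $C$ and put $\Delta=C^{2\beta+2}$. Start with $m$ hub units, each with $\cN_j=\{j\}$. Draw $\Delta$ independent uniform permutations of the hubs, and cut each into consecutive groups of size $C$. For each group, add a unit whose neighborhood consists of itself and that group. There are $n_0=\Delta m/C$ added units, and $n=m+n_0\le2n_0$.

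All degrees are at most $\Delta+1=d$, and $\Sigma=I$ gives $C^*(1)\le C+1$. For $B^2\le1/d$, Theorem~\ref{thm:var} gives $\Deff_1\le KC$.

For an assignment $s$, let $\mu$ be its mean over the hubs, and let $\bar s_i$ be its mean over the group of an added unit $i$. Put $Z(s)=\sum_i(\bar s_i-\mu)^{2\beta}$. We first show that the permutations can be chosen so that
\begin{equation}\label{eq:uniform}
Z(s)\le K_\beta\,nC^{-\beta}\qquad\text{for every }s.
\end{equation}
Fix $s$. Hoeffding's inequality for sampling without replacement gives $\Pr(|\bar s_i-\mu|>t)\le2e^{-Ct^2/2}$. Hence $\E Z(s)\le K_\beta n_0C^{-\beta}$.

A transposition in one permutation changes $Z(s)$ by at most $2\cdot4^\beta$. Revealing the $\Delta m$ entries in turn therefore gives a martingale with increments bounded by $2\cdot4^\beta$. By Azuma's inequality, $Z(s)$ exceeds its mean by more than
\[
4^{\beta+1}m\sqrt\Delta=4^{\beta+1}n_0C^{-\beta}
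\]
with probability at most $e^{-2m}$. A union bound over the $2^m$ assignments of the hubs proves \eqref{eq:uniform}.

Give the hubs outcome zero, and give each added unit the outcome
\[
Y_i^\xi(s)=\frac B{2(\beta+1)}\sum_{k=0}^\beta\xi_k\,\bar s_i^{\,k}.
\]
These outcomes have order $\beta$, and $\E\|Y^\xi\|^2\le B^2/4$. Given an assignment with hub mean $\mu$, hold $\mu$ fixed and choose $v$ so that $Y_i^v$ is the polynomial $(\bar s_i-\mu)^\beta$. Then $\|v\|^2\le K_\beta/B^2$. Since $\beta$ is odd,
\[
\TTE(Y^v)=\frac{n_0}n\big((1-\mu)^\beta+(1+\mu)^\beta\big)\ge1.
\]
By \eqref{eq:uniform}, $J(s)\le K_\beta(B^{-2}+nC^{-\beta})$ for every $s$. When $B^2\ge C^\beta/n$, Lemma~\ref{lem:bayes} gives $\Deff_\beta\ge c_\beta C^\beta$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:sep}}

The units are the points of $\{-1,1\}^D$, multiplied entrywise. Let $g$ be a random point whose coordinates are independent with mean $1/2$, and let $Tf(i)=\E f(ig)$. For sets $S$ and $S'$ of densities $\alpha$ and $\alpha'$, we use the inequalities
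\begin{equation}\label{eq:hyper}
\tfrac1n\|T\one_S\|^2\le\alpha^{8/5},\qquad\tfrac1n\langle\one_S,T\one_{S'}\rangle\ge\alpha^{3/2}(\alpha')^4.
\end{equation}
Norms and inner products here are Euclidean. The first inequality is hypercontractivity, $\|Tf\|_{L^2}\le\|f\|_{L^{5/4}}$ under the uniform measure \citep{odonnell2014}. The second is reverse hypercontractivity \citep{mossel2006}. It states that $\frac1n\langle f,Tf'\rangle\ge\|f\|_{L^p}\|f'\|_{L^q}$ for $f,f'\ge0$ and $p,q<1$ with $(1-p)(1-q)\ge1/4$. We take $p=2/3$ and $q=1/4$.

\textbf{The graph.} Draw independent copies $g_1,\dots,g_{D^2}$ of $g$. Put
\[
\cN_i=\{i\}\cup\{ig_l:l\le D^2\},\qquad Pf(i)=D^{-2}\sum_lf(ig_l).
\]
The graph is undirected because each $g_l$ is its own inverse. Let $t_l$ be the mean coordinate of $g_l$. We choose the $g_l$ so that
\begin{equation}\label{eq:gens}
\|P-T\|_{\rm op}\le2/\sqrt D,\qquad\sum_l(t_l-\tfrac12)^4\le4.
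\end{equation}
To see that this is possible, note that the $2^D$ characters diagonalize both operators. Each eigenvalue of $P$ is an average of $D^2$ independent signs whose mean is the corresponding eigenvalue of $T$. By Hoeffding's inequality, the first condition fails with probability at most $2^{D+1}e^{-2D}<1/2$. A direct calculation gives $\E(t_l-\frac12)^4\le2/D^2$, so the second fails with probability at most $1/2$.

\textbf{Part (a).} Write $\hat\jmath=j/\sqrt D$ and $t(i,j)=\langle\hat\imath,\hat\jmath\rangle$. Let $\Sigma$ be the Gram matrix of the unit vectors
\[
\psi_j=3^{-1/2}\big(\hat\jmath^{\otimes14},\ \hat\jmath^{\otimes15},\ e_j\big),
\]
where the $e_j$ are orthonormal. The average of $t(i,j)^{14}$ over $j$ is at most $KD^{-7}$, by Khintchine's inequality. Bounding the largest eigenvalue by the absolute row sums gives $\Sigma\in\cK_N$ with $N=1+KnD^{-7}$. In particular $NdB^2\le K$.

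Let $\phi(t)=15(2t)^{14}-14(2t)^{15}$. Since $\phi(\frac12)=1$ and $\phi'(\frac12)=0$, we have $|1-\phi(t)|\le K(t-\frac12)^2$ on $[-1,1]$. The vector
\[
\omega_i=\sqrt3\,\Big(15\cdot2^{14}\,\hat\imath^{\otimes14},\ -14\cdot2^{15}\,\hat\imath^{\otimes15},\ \sum_{j\in\cN_i}\big(1-\phi(t(i,j))\big)e_j\Big)
\]
satisfies $\langle\omega_i,\psi_j\rangle=1$ for all $j\in\cN_i$. Because $t(i,ig_l)=t_l$, condition \eqref{eq:gens} gives $\|\omega_i\|^2\le K$. For $a\in\mathbb R^{\cN_i}$,
\[
(a^\intercal\one)^2=\Big\langle\omega_i,\sum_ja_j\psi_j\Big\rangle^2\le K\,a^\intercal\Sigma_ia.
\]
So $C_i(\Sigma)\le K$, and Theorem~\ref{thm:var} gives design effect at most $K_\beta$.

\textbf{Part (b).} Suppose first that some cluster $S$ has more than $nD^{-2}$ units. Put $Y_i^\xi=\frac B4(\xi_0s_i+\xi_1)$ for $i\in S$, and zero elsewhere. If $S$ receives the sign $s_S$, the direction $v=(1,-s_S)$ has $Y^v(s)=0$ and $\TTE(Y^v)\ge BD^{-2}/2$. Hence $J(s)\le8D^4/B^2=8n/D$.

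Now suppose that all clusters have at most $nD^{-2}$ units. Let $\mu=\E s$ and put $Y_i^\xi=\frac B4\xi\,(P(s-\mu))_i$. Then $J(s)=4B^{-2}+\frac14\|P(s-\mu)\|^2$. By independence of the clusters, \eqref{eq:hyper} and \eqref{eq:gens},
\[
\E\|P(s-\mu)\|^2\le\sum_S\|P\one_S\|^2\le\sum_S\Big(2|S|D^{-6/5}+\frac{8|S|}D\Big)\le\frac{10n}D.
\]
In both cases the outcomes are additive, $\E\|Y^\xi\|^2\le B^2/4$, and $\E J(s)\le Kn/D$. Lemma~\ref{lem:bayes} gives design effect at least $cD$.

\textbf{Part (c).} Put
\[
Y_i^\xi(s)=\tfrac B4\big(\xi_+\,\Ind(s_{\cN_i}=\one)+\xi_-\,\Ind(s_{\cN_i}=-\one)\big),
\]
so that $\E\|Y^\xi\|^2\le B^2/4$. Given $s$, let $S'$ be an arm containing at least half of the units. Let $S$ be the set of units whose whole neighborhood lies in the other arm, and let $\alpha$ be its density. Then $\langle\one_S,P\one_{S'}\rangle=0$. By \eqref{eq:hyper} and \eqref{eq:gens},
\[
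\alpha^{3/2}/16\le\tfrac1n\langle\one_S,(T-P)\one_{S'}\rangle\le2\sqrt{\alpha/D}.
\]
Thus $\alpha\le32/\sqrt D$. Take $v$ to be the coordinate vector of the arm opposite to $S'$. Then $J(s)\le16B^{-2}+\alpha n\le Kn/\sqrt D$ for every $s$. Lemma~\ref{lem:bayes} gives design effect at least $c\sqrt D$. \hfill$\square$

\end{document}
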